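# A Sharp Barrier of Order 5/8 for the Smoothing of Nonsmooth Optimal Control Problems with a Nondegenerate Dead Core

Claude

*Autonomous unpublished manuscript*

**Abstract** We study smoothing approximations of a control constrained tracking problem for $-\Delta y+\lambda\max(0,y)=u$ on convex domains in two and three dimensions, with smooth data and a positive control bound. Suppose that the optimal state vanishes on a set of positive measure, but not identically, in a ball where strict complementarity holds. Then, for every convex $C^1$ smoothing function, the $L^2$ error of the control is at least $c\epsilon^{5/8}$. No regularity of the zero set is assumed. For the square root smoothing function, under sign conditions and strict complementarity, the order exceeds $1/2$. It equals $5/8$ on a nonempty open set of data. For these data on the unit square, the five-point finite difference error lies between $c\epsilon^{5/8}-Ch$ and $C(\epsilon^{5/8}+h)$, and the smoothing SQP method is unstable on fine meshes.

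**Key words.** Optimal control, nondifferentiability, smoothing approximation, finite difference method, dead core

**AMS subject classifications.** 49K20, 49M25, 35R35, 65N15

## 1 Introduction

Write $t^+=\max(0,t)$ and consider the problem

$$\begin{array}{ll}\text{minimize}&J(y,u)=\frac12\int_\Omega(y-z_d)^2dx+\frac\alpha2\int_\Omega(u-u_d)^2dx\\ \text{subject to}&-\Delta y+\lambda y^+=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega,\quad u\le q.\end{array}\tag{1.1}$$

Here $\Omega\subset R^N$, $N\in\{2,3\}$, is open, bounded and convex, and $\alpha,\lambda>0$. We assume $z_d,q\in C^1(\bar\Omega)$, $u_d\in C^3(\bar\Omega)$ and $q>0$ on $\bar\Omega$. A source term can be absorbed into $u$, $u_d$ and $q$.

A *smoothing function* is a convex $\phi\in C^1(R)$ for which $\phi(t)-t^+$ is bounded. With $\phi_\epsilon(t)=\epsilon\phi(t/\epsilon)$, the smoothing problem is

$$\text{minimize }J(y,u)\quad\text{subject to}\quad-\Delta y+\lambda\phi_\epsilon(y)=u,\quad y|_{\partial\Omega}=0,\quad u\le q.\tag{1.2}$$

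Except in Theorem 2.1, we use

$$\phi_\epsilon(t)=\tfrac12\big(t+\sqrt{t^2+\epsilon^2}\big),\qquad\epsilon\ge0.\tag{1.3}$$

On $\Omega=(0,1)^2$, let $A$ be the five-point matrix for $-\Delta$, let $\|\cdot\|_h$ be the discrete $L^2$ norm, and let $R$ take nodal averages weighted by the bilinear hat functions. The discretized problem is

$$\begin{array}{ll}\text{minimize}&\frac12\|Y-Rz_d\|_h^2+\frac\alpha2\|U-Ru_d\|_h^2\\ \text{subject to}&AY+\lambda\phi_\epsilon(Y)=U,\quad U\le Rq.\end{array}\tag{1.4}$$

Chen [4] gave an $O(\epsilon)$ error bound for such problems on a fixed mesh and proposed a smoothing SQP method. For distributed controls, her hypothesis says that the optimal state vanishes at no grid point. The second order analysis of related nonsmooth problems likewise assumes regular level sets [7]. However, the control-to-state map of (1.1) is nondifferentiable exactly when $\{y=0\}$ has positive measure [6]. We then call this set a *dead core*. In that case quadratic growth gives the error bound $O(\epsilon^{1/2})$, and we know of no sharper published estimate.

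In this paper we show that the critical order for a dead core is $5/8$.

- If a strictly complementary dead core has a free boundary, no smoothing function gives an order above $5/8$ (Theorem 2.1).
- Under the sign and complementarity assumption (H) below, (1.3) gives an order above $1/2$. The finite difference error differs from the smoothing error by $O(h)$, uniformly in $\epsilon$ (Theorems 2.2 and 2.3).
- For all $\Omega,\alpha,\lambda,q$, the order is exactly $5/8$ on a nonempty open set of data (Theorem 3.1). On the square, these data make the smoothing SQP method unstable for small $\epsilon$ and fine meshes (Theorem 3.2).

The exponent has a simple origin. Near a dead core, $y$ solves a perturbation of a fourth order equation and scales like the fourth power of the distance. Smoothing therefore changes $u$ by $\epsilon^{1/2}$ in a layer of width $\epsilon^{1/4}$.

In one variable the limiting equation is the extremal equation of Fuller's problem, whose solutions oscillate infinitely often [3, 8, 13]. Chattering in time for a parabolic control problem is constructed in [5]. We borrow the energy method for compact supports from [2] and improvement of flatness from [1, 9]. The use of a sign condition to obtain global optimality follows [11]. Sublevel set conditions appear in the analysis of Tikhonov regularization in [12].

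Section 2 contains the error estimates. Section 3 gives the examples and treats the SQP method. The examples are constructed in the appendix.

## 2 Convergence of the smoothing problems

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm, $|E|$ for Lebesgue measure, and $B_r$ for $B_r(0)$. Constants do not depend on $h$ or $\epsilon$.

A feasible pair $(y,u)$ of (1.1) is *stationary* if there are $p\in H_0^1(\Omega)$ and $\chi\in L^\infty(\Omega)$ with

$$-\Delta p+\lambda\chi p=y-z_d,\qquad\chi\in\partial\max(0,\cdot)(y)\ \text{a.e.},\qquad u=\min(q,u_d-p/\alpha).\tag{2.1}$$

For (1.2) we use a subscript $\epsilon$, and $\chi_\epsilon=\phi_\epsilon'(y_\epsilon)$. Every local solution $u$ is stationary. To see this, add the squared distance from $u$ to the objective of (1.2) and let $\epsilon\to0$, as in [6, Section 4.1].

Let $\omega\in H_0^1(\Omega)$ solve $-\Delta\omega=1$. Convexity gives $\omega\le C\operatorname{dist}(\cdot,\partial\Omega)$ and $H^2$ regularity. Hence, for stationary points with $\|u\|$ bounded, $|p|\le C\omega$, and $y,p,u$ are uniformly Lipschitz continuous. In particular, $L^2$ convergence of stationary controls implies uniform convergence. Monotonicity of the state equation gives

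$$\|y_\epsilon-y\|_{H^2}\le C(\|u_\epsilon-u\|+\epsilon).\tag{2.2}$$

The data determine

$$b_-=z_d/\alpha-\Delta u_d,\qquad b_+=-\lambda u_d-b_-,\qquad D=\{x\in\Omega\mid b_+>0,\ b_->0\},\qquad\theta=\frac{b_-}{b_++b_-}.$$

For a stationary point, set

$$Z=\{x\in\Omega\mid y=0\},\qquad\Sigma=\{x\in Z\mid\nabla y=0,\ u=0\}.$$

Where $u<q$, eliminating $p$ gives

$$-\Delta y+\kappa y^+=u,\qquad\Delta u=\sigma+\kappa\chi u+\kappa'y,\qquad\sigma=b_+\chi-b_-(1-\chi),\tag{2.3}$$

with $\kappa=\lambda$ and $\kappa'=1/\alpha$. The gradient of a Sobolev function vanishes a.e. on its zero set. So almost every point of $Z$ lies in $\Sigma$ and has $\sigma=0$. Thus $\chi=\theta\in(0,1)$ a.e. on $Z\cap D$, and $D$ is a region of strict complementarity.

### 2.1 The state near its zero set

Fix $\Lambda\ge1$. For $\delta\in[0,1]$, we call $y$ a *$\delta$-solution* in a ball if (2.3) holds there with

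- $y,u\in W^{2,m}_{loc}$ for all $m<\infty$, and $\chi\in\partial\max(0,\cdot)(y)$;
- constants $\kappa,\kappa'\in[0,\delta]$;
- functions $b_\pm$ with values in $[\Lambda^{-1},\Lambda]$ and Lipschitz constants at most $\delta$.

A 0-solution satisfies $\Delta^2y+\sigma=0$ with constant $b_\pm$. Put

$$y_{x,r}=r^{-4}y(x+r\,\cdot).$$

For $r\le1$, this scaling turns $\delta$-solutions into $r\delta$-solutions. For a stationary point of (1.1), $y_{x,r}$ is a $Cr$-solution when $r$ is small, uniformly for $x$ in compact subsets of $D\cap\{u<q\}$.

**Lemma 2.1** *Let $y$ be a $\delta$-solution in $B_1$.*

*(a) On smaller balls, the $C^{2,1/2}$ norm of $y$ and the $W^{2,m}$ norms of $u$ are at most $C(1+\|y\|_{L^2(B_1)})$. An $L^2$-bounded sequence of $\delta_n$-solutions with $\delta_n\to0$ has a subsequence converging in $C^2_{loc}$ to a 0-solution, with $\chi_n$ converging weakly.*

*(b) There is $c_0=c_0(\Lambda)>0$ such that $\|y\|_{L^2(B_1)}\le c_0$ implies $y=0$ in $B_{1/2}$.*

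*(c) Let $\|y\|_{L^2(B_1)}\le M$, $x\in B_{1/2}$ and $r\le1/4$. If $|y|\le Mr^2$ in $B_r(x)$, then $y$ differs there from a polynomial of degree at most four by at most $Cr^4$. If $y$ vanishes on at least $1/16$ of $B_r(x)$, then $|y|\le Cr^4$ there. Here $C=C(M,\Lambda)$.*

**Proof:** Suppose that $\Delta^2w+\zeta=\Delta f_1+f_2$, where $w\zeta\ge0$, $|f_1|\le|w|+M_0$ and $|f_2|\le|\Delta w|+2|w|+M_0$. Test with $w$ times the fourth power of a cutoff function, and interpolate $\nabla w$ between $w$ and $\Delta w$. For $1/2\le r<r'\le1$ this gives

$$\|w\|_{H^2(B_r)}^2+\int_{B_r}w\zeta\le C(r'-r)^{-4}\big(\|w\|^2_{L^2(B_{r'})}+M_0^2\big).\tag{2.4}$$

We may take $w=y$, $\zeta=\sigma$, $f_1=\kappa y^+$, $f_2=-\kappa\chi u-\kappa'y$ and $M_0=0$. This bounds $u$ in $L^2_{loc}$, and elliptic regularity for (2.3) gives (a).

Let $a_k$ be the $L^2$ norm of $y$ on the ball of radius $\frac12+2^{-k-1}$. We have $y\sigma\ge|y|/\Lambda$, $H^2\subset L^\infty$ and $\|y\|_{L^2}^2\le\|y\|_{L^\infty}\|y\|_{L^1}$. Hence (2.4) gives $a_{k+1}\le C8^ka_k^{3/2}$. If $a_0$ is small, then $a_k\to0$. This proves (b).

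For (c), let $E_k(v,s)$ be the uniform distance on $B_s(x)$ from $v$ to the polynomials of degree at most $k$. Comparison with a harmonic function gives the Campanato inequality

$$E_{k+2}(v,\gamma s)\le C\gamma^{k+3}E_{k+2}(v,s)+Cs^2E_k(\Delta v,s),\qquad0<\gamma\le\tfrac12.$$

Iterate it with a fixed small $\gamma$. Since $\Delta u$ is bounded, $E_2(u,s)\le Cs^2$. The hypothesis and the $C^2$ bound give $|y|\le Cs^2$ in $B_s(x)$ for $r\le s\le1/4$. So $E_2(\Delta y,s)\le Cs^2$ for these $s$, and $E_4(y,r)\le Cr^4$.

If $y$ vanishes on $1/16$ of the ball, then $y$ and $\nabla y$ vanish at some point of it, so $|y|\le Cr^2$. The approximating polynomial is $O(r^4)$ on $1/16$ of the ball. By the Remez inequality it is $O(r^4)$ on the whole ball. ∎

### 2.2 Problems (1.2) and (1.1)

Below we put $\ell=\epsilon^{1/4}$, $e=y_\epsilon-y$ and $f_r(x)=|Z\cap B_r(x)|/|B_r|$. Subtracting the adjoint equations gives

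$$\Delta(p_\epsilon-p)=\lambda(\chi_\epsilon p_\epsilon-\chi p)-e.\tag{2.5}$$

**Theorem 2.1** *Let $(y,u)$ be stationary for (1.1), and suppose that some ball $B\subset D$ satisfies $0<|Z\cap B|<|B|$. For every smoothing function there is $c>0$ such that, for all small $\epsilon>0$, every stationary point of (1.2) satisfies*

$$\|u_\epsilon-u\|\ge c\,\epsilon^{5/8}.$$

**Proof:** Suppose that $\|u_\epsilon-u\|=o(\epsilon^{5/8})$ along a sequence $\epsilon\to0$. By (2.2),

$$\|u_\epsilon-u\|^2+\|e\|_{H^2}^2=o(\ell^5).\tag{2.6}$$

*Choice of a ball.* Take two balls $B',B''$ of equal radius, compactly contained in $B$, with $|Z\cap B'|>\frac9{10}|B'|$ and $y\ne0$ on $\overline{B''}$. For small $\ell$, we have $f_\ell>1/2$ on at least half of $B'$, and $f_\ell=0$ on $B''$.

Consider lines parallel to the segment joining the centers. At least $c\ell^{1-N}$ of them, at mutual distances at least $2\ell$, meet $B'\cap\{f_\ell>1/2\}$. By continuity, each contains a point between $B'$ and $B''$ where $f_\ell=1/2$. The balls of radius $\ell$ about these points are disjoint. By (2.6), one of them, $B_\ell(x_\epsilon)$, satisfies

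$$\int_{B_\ell(x_\epsilon)}|u_\epsilon-u|^2+|D^2e|^2=o(\ell^{N+4}).\tag{2.7}$$

This ball meets $\Sigma$, so we may assume that $x_\epsilon\to x_0\in\Sigma\cap D$. Near $x_0$ both control constraints are inactive. There $p_\epsilon-p=-\alpha(u_\epsilon-u)$, and $p(x_0)=\alpha u_d(x_0)\ne0$.

*Rescaling.* By Lemma 2.1(c), the functions $Y_\epsilon=y_{x_\epsilon,\ell}$ are bounded in $B_2$. Along a subsequence they converge in $C^2(\bar B_1)$ to a 0-solution $Y$, and the rescaled $\chi$ converge weakly to its multiplier $\bar\chi$. We have $\bar\chi=1$ where $Y>0$, $\bar\chi=0$ where $Y<0$, and $\bar\chi=\theta(x_0)$ a.e. where $Y=0$.

By (2.7) and the Sobolev-Poincaré inequality, $e(x_\epsilon+\ell\,\cdot)/\epsilon=L_\epsilon+o(1)$ uniformly in $B_1$, with $L_\epsilon$ affine. So the rescaled $\chi_\epsilon$ equals

$$\phi'(Y_\epsilon+L_\epsilon+o(1)).$$

Moreover, $\ell^{-2}(p_\epsilon-p)(x_\epsilon+\ell\,\cdot)\to0$ in $L^2(B_1)$. By (2.5), the rescaled $\chi_\epsilon$ also converge weakly to $\bar\chi$.

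*Contradiction.* Suppose that $L_\epsilon$ is unbounded. Since $\phi'$ has limits 0 and 1 at $\mp\infty$, the function $\bar\chi$ takes only the values 0 and 1. But $Y$ vanishes on at least half of $B_1$, where $\bar\chi=\theta(x_0)\in(0,1)$. This is impossible.

Suppose that $L_\epsilon$ is bounded. Then $\bar\chi=\phi'(Y+L)$ with $L$ affine, so $\bar\chi$ is continuous. It takes at most three values, so it equals $\theta(x_0)$ throughout $B_1$. Therefore $Y=0$ in $B_1$. By Lemma 2.1(b) on small balls, $Y_\epsilon$ eventually vanishes on any given compact subset of $B_1$. This contradicts $f_\ell(x_\epsilon)=1/2$. ∎

For the upper bound we assume that a stationary point satisfies

$$y<z_d\ \text{ on }\bar\Omega,\qquad u_d<0\ \text{ on }\partial\Omega,\qquad\Sigma\subset D.\tag{H}$$

This places no regularity requirement on $Z$. For instance, (H) holds for all constant data with $u_d<0$ and $q\max\omega<z_d<\alpha\lambda|u_d|$, because then $y\le q\omega$ and $D=\Omega$.

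Under (H), the maximum principle gives $p\le0$. For any feasible $(\tilde y,\tilde u)$, (2.1) yields

$$J(\tilde y,\tilde u)-J(y,u)\ge\tfrac\alpha2\|\tilde u-u\|^2-\lambda\int_\Omega p\,\big(\tilde y^+-y^+-\chi(\tilde y-y)\big)\ge\tfrac\alpha2\|\tilde u-u\|^2.\tag{2.8}$$

So $(y,u)$ is the unique solution of (1.1). Since $u=u_d<0$ on $\partial\Omega$, the set $\Sigma$ is compact. Fix an open set $\Omega_0\supset\Sigma$ with $\bar\Omega_0\subset D\cap\{u<q\}$, and put

$$V(t)=|\{x\in\Omega_0\mid0<|y(x)|\le t\}|.$$

**Lemma 2.2** *Assume (H). There is $\beta\in(0,1/4]$ such that*

$$V(t)\le Ct^\beta\quad\text{for all }t>0.\tag{2.9}$$

*Moreover, $\int_Z(1-f_r)\le CV(Cr^4)$ for small $r$.*

**Proof:** We claim that every small ball $B_r(x)$ with $x\in\bar\Omega_0$ contains a ball of radius $cr$ on which either $y\equiv0$ or $|y|\ge cr^4$. There are three cases.

- If $r^{-2}\sup|y|$ is large, the affine Taylor polynomial of $y$ dominates the remainder on such a ball.
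- If $r^{-2}\sup|y|$ is bounded but $r^{-4}\sup|y|$ is large, the polynomial in Lemma 2.1(c) dominates.
- If $r^{-4}\sup|y|$ is bounded, the claim follows from the Lipschitz bound in Lemma 2.1(a) and from Lemma 2.1(b).

Thus every small dyadic cube of side at least $Ct^{1/4}$ has a dyadic subcube of fixed relative size that misses $G_t=\Omega_0\cap\{0<|y|\le t\}$. Iteration gives (2.9).

For the second assertion, let $x$ be a density point of $Z$ and take $t=Cr^4$. If $f_r(x)\ge1/2$, Lemma 2.1(c) gives $1-f_r(x)\le|G_t\cap B_r(x)|/|B_r|$. The integral of the right side is at most $|G_t|$. If $f_r(x)<1/2$, then $f_s(x)=1/2$ for some $s<r$, and $G_t$ fills half of $B_s(x)$. By the Vitali covering lemma, these points have measure at most $C|G_t|$. ∎

**Theorem 2.2** *Assume (H), use (1.3), and let $\beta\in(0,1/4]$ be any exponent for which (2.9) holds. For small $\epsilon>0$, the solution of (1.2) is unique and*

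$$\|u_\epsilon-u\|^2+\|y_\epsilon-y\|^2+\epsilon\int_Z(\chi_\epsilon-\theta)^2\le C\epsilon^{1+\beta}.\tag{2.10}$$

*If $|Z|>0$, then also $\|u_\epsilon-u\|\ge c\epsilon^{5/8}$.*

**Proof:** By (2.8), solutions of (1.2) converge to $(y,u)$. So for small $\epsilon$ we have $y_\epsilon<z_d$ and $p_\epsilon\le0$. The analogue of (2.8) gives uniqueness. Also $p_\epsilon-p=-\alpha(u_\epsilon-u)$ on $\Omega_0$.

The projection formulas give $(p_\epsilon-p,u_\epsilon-u)\le-\alpha\|u_\epsilon-u\|^2$. Inserting the state and adjoint equations, we obtain

$$\alpha\|u_\epsilon-u\|^2+\|e\|^2\le\lambda\int_\Omega(p_\epsilon T_1+pT_2),\tag{2.11}$$

where

$$T_1=y^+-\phi_\epsilon(y_\epsilon)+\chi_\epsilon e,\qquad T_2=\phi_\epsilon(y_\epsilon)-y^+-\chi e.$$

*Outside $Z$.* Convexity gives $T_2\ge0$ and $T_1\ge y^+-\phi_\epsilon(y)$. So the integrand is at most $|p_\epsilon|\epsilon^2/(\epsilon+|y|)$. By (2.9), the set $\Omega_0\setminus Z$ contributes $O(\epsilon^{1+\beta})$.

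At a zero of $y$ outside $\Omega_0$, either $\nabla y$ or $\Delta y$ is nonzero. Hence $|\{|y|\le t\}|\le Ct^{1/2}$ on compact subsets of $\Omega\setminus\Omega_0$, and these contribute $O(\epsilon^{3/2})$.

Near $\partial\Omega$ we have $\Delta y\ge c$. At distance about $d$ from $\partial\Omega$, Schauder estimates bound the $C^{1/2}$ seminorm of $D^2y$ by $Cd^{-3/2}$. On each ball of radius $cd^3$ there, some $\partial_i^2y$ is therefore bounded below by a positive constant. So $\{|y|\le t\}$ occupies a fraction at most $Ct^{1/2}d^{-3}$ of the ball. Since $|p_\epsilon|\le Cd$, the dyadic boundary layers contribute at most

$$C\epsilon\sum_dd^2\min(1,\epsilon^{1/2}d^{-3})\le C\epsilon^{4/3}.$$

*On $Z$.* Here $|T_1|\le\epsilon/2$, and the integrand equals $p(\chi_\epsilon-\theta)e+(p_\epsilon-p)T_1$. The second term contributes at most $C\epsilon\|u_\epsilon-u\|$.

Let $s=(\phi')^{-1}(\theta)$, which is Lipschitz continuous on $\bar\Omega_0$. Let $\psi$ be the mollification of $s1_Z$ at scale $\ell$. Lemma 2.2 bounds the mean of $\|1_Z(\cdot+z)-1_Z\|_{L^1}$ over $z\in B_\ell$ by $C\epsilon^\beta$. Hence

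$$\|\psi-s1_Z\|^2+\epsilon\|\Delta\psi\|^2+\int_{\Omega\setminus Z}|\psi|\le C\epsilon^\beta.\tag{2.12}$$

Since $0\le\phi''\le1/2$, we have $(\chi_\epsilon-\theta)(e-\epsilon s)\ge2\epsilon(\chi_\epsilon-\theta)^2$ on $Z$. Therefore

$$p(\chi_\epsilon-\theta)e\le-\epsilon|p|(\chi_\epsilon-\theta)^2+\tfrac\epsilon4|p|(s-\psi)^2+\epsilon p\psi(\chi_\epsilon-\chi).$$

By (2.12), extending the integral of the last term from $Z$ to $\Omega$ costs $O(\epsilon^{1+\beta})$. Testing (2.5) with $\psi$ gives

$$\lambda\int_\Omega p\psi(\chi_\epsilon-\chi)=\int_\Omega(p_\epsilon-p)(\Delta\psi-\lambda\chi_\epsilon\psi)+e\psi\le C(1+\|\Delta\psi\|)(\|u_\epsilon-u\|+\|e\|).$$

Now insert these bounds in (2.11). Young's inequality, (2.12) and $|p|\ge c$ on $\Sigma$ give (2.10).

Finally, let $|Z|>0$, and suppose that $Z$ has zero or full measure in every ball in $D$. The closure of the interior of $Z$ lies in $\Sigma\subset D$, so this interior is nonempty, open and closed in $\Omega$. Then $y\equiv0$, which contradicts $u<0$ near $\partial\Omega$. Hence Theorem 2.1 applies. ∎

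### 2.3 Problems (1.4) and (1.1)

**Theorem 2.3** *Let $\Omega=(0,1)^2$ and assume (H). For all small $h>0$ and $\epsilon\ge0$, every solution of (1.4) satisfies*

$$\big|\,\|U-Ru\|_h-\|u_\epsilon-u\|\,\big|\le Ch.$$

**Proof:** Let $I_h$ be bilinear interpolation with zero boundary values, so that $(Rv,W)_h=(v,I_hW)$. For $v\in H^2\cap H_0^1$,

$$\|v-I_hRv\|\le Ch^2\|v\|_{H^2},\qquad|(ARv+R\Delta v,W)_h|\le Ch^2\|v\|_{H^2}\|AW\|_h.\tag{2.13}$$

These are standard estimates for Steklov averages [10]. For the second, extend $v$ by odd reflection, and let $R_j$ and $\delta_j^2$ be the hat average and second difference in $x_j$. Then

$$ARv+R\Delta v=\delta_1^2(R_2v-Rv)+\delta_2^2(R_1v-Rv).$$

Now use summation by parts, the Bramble-Hilbert lemma and $\|\delta_j^2W\|_h\le\|AW\|_h$.

Solutions of (1.4) satisfy $\|U\|_h+\|AY\|_h\le C$, so the functions $I_hY$ are precompact in $C(\bar\Omega)$. By lower semicontinuity and comparison with the control $Ru$, their only limit as $(h,\epsilon)\to0$ is $y$. Hence $Y<Rz_d$. The discrete optimality system is

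$$AP+\lambda XP=Y-Rz_d,\qquad X\in\partial\phi_\epsilon(Y),\qquad U=\min(Rq,Ru_d-P/\alpha).$$

It gives $P\le0$ and $\|AP\|_h\le C$.

Put $E=Y-Ry_\epsilon$ and $Q=P-Rp_\epsilon$. Apply $R$ to the continuous equations and subtract. By (2.13),

$$(Q,U-Ru_\epsilon)_h=\|E\|_h^2+\lambda(S_1+S_2)+O(h^2),$$

where

$$S_1=\big(P,\ \phi_\epsilon(Y)-R\phi_\epsilon(y_\epsilon)-XE\big)_h,\qquad S_2=\int_\Omega p_\epsilon\big(\chi_\epsilon I_hE-I_h\phi_\epsilon(Y)+I_hR\phi_\epsilon(y_\epsilon)\big).$$

Jensen's inequality gives $R\phi_\epsilon(y_\epsilon)\ge\phi_\epsilon(Ry_\epsilon)\ge\phi_\epsilon(Y)-XE$. So $S_1\ge0$. It also gives

$$I_h\phi_\epsilon(Y)\ge\phi_\epsilon(y_\epsilon)+\chi_\epsilon(I_hY-y_\epsilon),$$

except for an error of at most $\epsilon/2$ in the boundary cells, where $|p_\epsilon|\le Ch$. Since $I_hR$ is self-adjoint,

$$S_2\ge\int_\Omega p_\epsilon\chi_\epsilon(y_\epsilon-I_hRy_\epsilon)+(I_hRp_\epsilon-p_\epsilon)\phi_\epsilon(y_\epsilon)\,dx-Ch^2\ge-Ch^2.$$

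Let $g=u_d-p_\epsilon/\alpha-q$ and $\tilde U=Rq+\min(0,Rg)$. Then $(Q,U-\tilde U)_h\le-\alpha\|U-\tilde U\|_h^2$ and $0\le\tilde U-Ru_\epsilon\le Ch$. The last difference is nonzero only at nodes near which $g$ changes sign. At such nodes $|Rg|\le Ch$, so $Q\le\alpha|U-\tilde U|+Ch$. Combining the estimates gives

$$\alpha\|U-\tilde U\|_h^2+\|E\|_h^2\le Ch\|U-\tilde U\|_h+Ch^2.$$

Thus $\|U-Ru_\epsilon\|_h\le Ch$. Finally, $u_\epsilon-u$ is uniformly Lipschitz and vanishes on $\partial\Omega$. So its $L^2$ norm and $\|R(u_\epsilon-u)\|_h$ differ by $O(h)$. ∎

## 3 Examples and the smoothing SQP method

**Theorem 3.1** *For all $\Omega,\alpha,\lambda,q$ as in Section 1, there is a nonempty open set $\mathcal O$ of data $(z_d,u_d)\in C^1(\bar\Omega)\times C^3(\bar\Omega)$ with the following property. The solution of (1.1) satisfies (H) and $u<q$ on $\bar\Omega$, the set $Z$ contains a ball, and (2.9) holds with $\beta=1/4$.*

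The proof is in the appendix. For data in $\mathcal O$ and small $h$ and $\epsilon$, Theorems 2.2 and 2.3 give

$$c\epsilon^{5/8}\le\|u_\epsilon-u\|\le C\epsilon^{5/8}$$

and, on the unit square,

$$c\epsilon^{5/8}-Ch\le\|U-Ru\|_h\le C(\epsilon^{5/8}+h).$$

So no error bound of order above $5/8$ in $\epsilon$ holds uniformly in the mesh. An error $O(h)$ is obtained exactly when $\epsilon=O(h^{8/5})$. We do not know whether $\beta=1/4$ is admissible for all data satisfying (H), and we do not claim that the order in $h$ is sharp.

The smoothing SQP method of [4] replaces $\phi_\epsilon(Y)$ in (1.4) by its linearization at $Y^k$. It takes the solution of the resulting quadratic program as $(Y^{k+1},U^{k+1})$.

**Theorem 3.2** *Let $\Omega=(0,1)^2$, and assume (H), $|Z|>0$ and $u<q$ on $\bar\Omega$. For every small $\epsilon>0$ and all $h\le h_0(\epsilon)$, the derivative of the map $Y^k\mapsto Y^{k+1}$ at a solution of (1.4) has a real eigenvalue below $-c/\epsilon$. In particular, the solution is an unstable fixed point.*

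**Proof:** For fixed $\epsilon$, the grid functions $Y$ and $P$ converge uniformly to $y_\epsilon$ and $p_\epsilon$ as $h\to0$. So the constraint is inactive near the fixed point. Differentiating the optimality condition of the quadratic program shows that the derivative is $-H^{-1}K$, where

$$H=I+\alpha\big(A+\lambda\operatorname{diag}\phi_\epsilon'(Y)\big)^2,\qquad K=\lambda\operatorname{diag}\big(|P|\phi_\epsilon''(Y)\big).$$

Take $v\in C_0^\infty(\Omega)$ with $v=1$ on $\Sigma$, and let $W$ be its vector of nodal values. Then $(HW,W)_h\le C$. Since $\phi_\epsilon''=4\epsilon^{-1}(\phi_\epsilon'(1-\phi_\epsilon'))^{3/2}$, (2.10) gives

$$\lim_{h\to0}(KW,W)_h\ge\frac{4\lambda}\epsilon\int_Z|p_\epsilon|\big(\chi_\epsilon(1-\chi_\epsilon)\big)^{3/2}\ge\frac c\epsilon.$$

The Rayleigh principle completes the proof. ∎

## Appendix: Proof of Theorem 3.1

We show that closeness to a one-dimensional profile persists at all smaller scales, and then construct a solution that is close to such a profile.

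### A.1 One-dimensional solutions

For constant $b=(b_+,b_-)$, let $\mathcal F_b$ be the set of 0-solutions $F$ on the line that vanish for $t\le0$ and have 0 in their support. The following facts are classical for Fuller's problem [13]. We include a proof covering $b_+\ne b_-$.

**Lemma A.1** *The set $\mathcal F_b$ consists of the dilates $s^{-4}F(st)$, $s>0$, of one function. There is $\mu=\mu(b)>9$ with $F(\mu t)=\mu^4F(t)$. The positive zeros $t_j$, $j\in\mathbb Z$, are simple, $t_{j+2}=\mu t_j$, and*

$$|F(t)|+t|F'(t)|\ge ct^4\quad(t>0).\tag{A.1}$$

*The compact sets $\mathcal F_b\subset C^3_{loc}$ and the numbers $\mu(b)$ depend continuously on $b$.*

**Proof:** Differentiation shows that

$$F'F'''-\tfrac12F''^2+\sigma F=0,\qquad(F'F''-FF''')'=F''^2+\sigma F\ge0.$$

So at a positive zero, $F',F'',F'''$ are nonzero and have the same sign, and $F'=F''^2/(2F''')$. The zeros accumulate at 0, since otherwise $F=\mp b_\pm t^4/24$ near $0+$ would have the wrong sign. Each arc between zeros is a quartic and has finite length.

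On a positive arc, use $z=F'''$ as the variable. For some constants $a,a'$,

$$b_+F''=a-\tfrac12z^2,\qquad b_+^3F=\tfrac12a^2+\tfrac12az^2-\tfrac1{24}z^4-a'z.$$

If the arc runs from $z=z_0>0$ to $z=-z_1<0$, eliminating $a'$ gives $3(2a+z_0z_1)^2=z_0z_1(z_0+z_1)^2$. Put

$$k=\sqrt{z_1/z_0},\qquad\Phi(k)=(1+k^2)(k/\sqrt3-1).$$

The values $\xi,\xi'$ of $|F''|/F'''^2$ at the two ends then satisfy

$$2b_+\xi=\Phi(k),\qquad2b_+\xi'=-\Phi(1/k),\qquad k>\sqrt3.$$

Since $\Phi'(k)=(\sqrt3k-1)^2/\sqrt3$, the map $\xi\mapsto\xi'$ has Lipschitz constant at most $1/12$. Its values lie in $(4/(9b_+),1/(2b_+))$. The same holds on negative arcs with $b_-$.

The composition of the two maps has a unique fixed point, which is continuous in $b$. Every orbit that is infinite backwards equals this fixed point. So over two consecutive arcs, $(F',F'',F''')$ is multiplied by $(\mu^3,\mu^2,\mu)$, where $\mu$ is the product of the two values of $k^2$. Conversely, joining the arcs of the periodic orbit produces a solution. All assertions follow. ∎

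Let $\mathcal F$ be the union of the $\mathcal F_b$ over $b\in[\Lambda^{-1},\Lambda]^2$. For $F\in\mathcal F_b$, put $c_j=(b_++b_-)/|F'(t_j)|$, which is comparable to $t_j^{-3}$. We write $x=(x',t)$.

**Lemma A.2** *Let $F\in\mathcal F$. Suppose that $\|v\|_{H^2(B_{1/2})}\le1$, that $v=0$ for $t\le0$, and that*

$$\Delta^2v+\sum_jc_jv\,\delta_{\{t=t_j\}}=0\quad\text{for }t>0.\tag{A.2}$$

*Then, in $B_{1/8}$,*

$$|v(x)-(a+a'\cdot x')F'(t)-a''(tF'(t)-4F(t))|\le C|x|^5,$$

*where $|a|+|a'|+|a''|\le C$ and $C=C(\Lambda)$.*

**Proof:** Hardy's inequality gives $\sum_jc_jf(t_j)^2\le C\int f''^2$ when $f(0)=f'(0)=0$. By density, (A.2) may be tested with any compactly supported $H^2$ function that vanishes for $t\le0$. Since $c_j>0$, the argument for (2.4) applies to tangential difference quotients. It bounds all tangential derivatives of $v$ in $H^2_{loc}$.

For fixed $|x'|\le1/8$, each function $f(t)=\partial_{x'}^\gamma v(x',t)$ is therefore bounded in $H^2(0,1/4)$. It solves

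$$f''''+\sum_jc_jf(t_j)\delta_{t_j}=g,\qquad g=-2\Delta_{x'}f''-\Delta_{x'}^2f\in L^2(0,1/4).$$

The dilation $f(t)\mapsto f(\mu t)$ acts on the four-dimensional space of homogeneous solutions. It has eigenfunctions $e_3=F'$ and $e_4=tF'-4F$, with eigenvalues $\mu^3$ and $\mu^4$. It multiplies the constant nondegenerate form

$$[f,k]=fk'''-f'k''+f''k'-f'''k$$

by $\mu^3$. So the other two eigenvalues are $1$ and $\mu^{-1}$, with eigenfunctions $e_0$ and $e_{-1}$. We have $|e_m^{(i)}|\le Ct^{m-i}$ for $i\le3$. The constants can be chosen uniformly in $F$, because the eigenvalues are simple and $\mathcal F$ is compact.

Variation of constants gives $f^{(i)}=\sum_mA_m(t)e_m^{(i)}$ for $i\le3$. Here $A_m$ is a constant multiple of $[e_{3-m},f]$, and

$$|A_m'|\le Ct^{3-m}|g|.$$

The $H^2$ bound, together with $f''''=g$ between consecutive $t_j$, gives $t^i|f^{(i)}|\le Ct^{3/2}$ for $i\le3$. Hence $A_0$ and $A_{-1}$ tend to zero as $t\to0$.

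Using $g\in L^2$, we find $|A_m|\le Ct^{7/2-m}$ for $m\ne3$, and $|A_3|\le C$. Thus $|f^{(i)}|\le Ct^{3-i}$ for $i\le2$. This holds for every tangential derivative, so $|g|\le Ct$. Integrating once more gives

$$f=A_3(0)e_3+A_4(0)e_4+O(t^5).$$

Apply this to $v$ and $\nabla_{x'}v$ at $x'=0$, and use Taylor's formula in $x'$. ∎

### A.2 Flat solutions

For a $\delta$-solution $y$, let $S=\{x\in\operatorname{supp}y\mid y=0,\ \nabla y=0\}$. Lemma 2.1(a), Lemma 2.1(b) and (A.1) give the following property.

**(L)** Let $\rho>0$, $F\in\mathcal F$, $|\nu|=1$ and $|\tau|\le2$. Suppose that $\delta+\|y-F(\nu\cdot x-\tau)\|_{L^2(B_1)}$ is small enough, depending on $\rho$ and $\Lambda$. Then, in $B_{3/4}$, $y$ vanishes near each point with $\nu\cdot x-\tau\le-\rho$, and $|y|+|\nabla y|\ge c(\rho)$ where $\nu\cdot x-\tau\ge\rho$. In particular, $|\nu\cdot x-\tau|<\rho$ on $S\cap B_{3/4}$.

**Lemma A.3** *There are $\rho\in(0,1/16)$, $\eta_0>0$ and $C$, depending on $\Lambda$, with the following property. Let $y$ be a $\delta$-solution in $B_1$ with $0\in S$, and suppose that*

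$$\|y-F(\nu\cdot x-\tau)\|_{L^2(B_1)}\le\eta\le\eta_0,\qquad F\in\mathcal F_{b(0)},\qquad|\tau|\le\rho,\qquad\delta\le\eta_0\eta.$$

*Then $y_{0,\rho}$ satisfies the same conditions with $\eta/2$ and some $F^*,\nu^*,\tau^*$, where $|\nu^*-\nu|\le C\eta$.*

**Proof:** Suppose that the claim fails along a sequence with $\eta_n\to0$ and $\delta_n/\eta_n\to0$. We may assume that $\nu=e_N$, $F_n\to F$ and $\tau_n\to\tau$. Put

$$v_n=(y_n-F_n(t-\tau_n))/\eta_n.$$

Freezing $b_\pm$ at the origin gives $\Delta^2v_n+\zeta_n=\Delta f_{1,n}+f_{2,n}$, where $f_{1,n},f_{2,n}\to0$ locally uniformly. Here $\zeta_n$ is $(b_++b_-)(0)/\eta_n$ times the difference of the multipliers $\chi$ of the two solutions, so $v_n\zeta_n\ge0$. By (2.4), a subsequence of $v_n$ converges weakly in $H^2_{loc}$ and locally uniformly to some $v$. By (L), $v=0$ for $t\le\tau$.

The zeros of $F$ are simple. Near $t=\tau+t_j$, the two multipliers therefore differ on a vertical interval of signed length $\eta_n(v+o(1))/|F'(t_j)|$. Hence $v$ solves (A.2), translated by $\tau e_N$.

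Take $a,a',a''$ from Lemma A.2. Define

$$s_n=1+\eta_na'',\qquad F_n^*(t)=s_n^{-4}F_n(s_nt),\qquad\nu_n^*=\frac{(\eta_na',1)}{|(\eta_na',1)|}.$$

Taylor's formula and Lemma A.2 give

$$\sup_{B_\rho}|y_n-F_n^*(\nu_n^*\cdot x-\tau_n+\eta_na)|\le\eta_n(C\rho^5+o(1)).$$

After rescaling, the $L^2$ error is at most $(C\rho+o(1))\eta_n$. The constant depends only on $\Lambda$, so we can fix $\rho$ in advance with $C\rho\le1/4$. The new offset satisfies $|\tau_n^*|\le2$. Since $0\in S$, (L) improves this to $|\tau_n^*|\le\rho$. So the claim holds for large $n$, a contradiction. ∎

**Lemma A.4** *There is $\eta_1=\eta_1(\Lambda)>0$ with the following property. Let $y$ be a $\delta$-solution with $\delta+\|y-F(t)\|_{L^2(B_1)}\le\eta_1$ for some $F\in\mathcal F_{b(0)}$. Then $S\cap B_{1/2}$ lies in a Lipschitz graph over $\{t=0\}$, and*

$$|B_{1/16}\cap\{0<|y|\le s\}|\le Cs^{1/4}\quad\text{for all }s>0.$$

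**Proof:** Let $x_0\in S\cap B_{1/2}$. By (L) and the continuity of $\mathcal F_b$, Lemma A.3 applies to $y_{x_0,1/4}$, with $\eta\to0$ as $\eta_1\to0$. Iterate it. The normals remain within $C\eta$ of $e_N$, and by (L) the offsets tend to zero uniformly as $\eta\to0$.

Thus, if $\eta_1$ is small, every $y_{x_0,r}$ with $r\le1/4$ is as close as we wish to some $\tilde F(t)$ with $\tilde F\in\mathcal F$. In particular, (L) holds at all these points and scales with $\nu=e_N$, $\tau=0$ and $\rho=1/100$. This gives the Lipschitz graph.

At each such scale, every vertical segment in $B_{3/4}$ joining the heights $-\rho$ and $\rho$ contains a point of $S$, namely its lowest point in $\operatorname{supp}y$. The same is true at the initial scale.

Let $x\in B_{1/16}\cap\operatorname{supp}y$ have distance $d>0$ from $S$, and let $x_0$ be a nearest point. Apply the preceding facts with $r=2d\le1/4$. The rescaled point $x$ cannot lie below height $-\rho$, where $y$ vanishes. It cannot lie between the heights $\pm\rho$, since then $S$ would contain a closer point. Hence

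$$|y(x)|+d|\nabla y(x)|\ge cd^4,\qquad|D^2y|\le Cd^2\ \text{ in }B_{d/4}(x).$$

The points with $d\le Cs^{1/4}$ have measure $O(s^{1/4})$. For larger dyadic $d$, the layer at distance about $d$ has measure $O(d)$. By the last display, $\{0<|y|\le s\}$ has measure $O(d\cdot s/d^4)$ in this layer. Summing over $d$ proves the estimate. ∎

### A.3 Construction of the data

Assume that $0\in\Omega$. The problem is positively homogeneous in $(y,u,z_d,u_d,q)$, so we may replace $q$ by a large multiple.

*A radial solution.* For small $r_0$, put $\kappa=\lambda r_0^2$ and $\kappa'=r_0^4/\alpha$. Fix a small $\eta>0$. Among radial functions $Y$ with $Y+\eta\in H_0^2(B_1)$, minimize

$$\int_{B_1}\tfrac12\big(\Delta Y-\kappa\phi_\epsilon(Y)\big)^2+\tfrac12\kappa'Y^2+2\phi_\epsilon(Y)-Y.$$

The minimum is $O(\eta+\epsilon)$. Let $\epsilon\to0$ in the Euler equation. This gives a radial solution $Y$ of (2.3) with $b_\pm=1$, with $\|Y\|_{H^2}\le C\eta^{1/2}$, and with $Y=-\eta$ on $\partial B_1$. By Lemma 2.1(b), there is a largest radius $r_1\in[1/2,1)$ such that $Y=0$ in $B_{r_1}$.

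Let $|x_0|=r_1$. By Lemma 2.1(c), the functions $Y_{x_0,r}$ are locally bounded as $r\to0$. By symmetry, any limit depends only on the normal variable. It vanishes on a half-space, and by Lemma 2.1(b) its support contains 0. So it belongs to $\mathcal F_{(1,1)}$.

Consequently, at some fixed small scale, the hypothesis of Lemma A.4 holds with $\Lambda=2$ and $\eta_1/2$ at every point of the sphere. By that lemma and radial symmetry, $S$ coincides with the sphere near it. Since the limit changes sign, we can choose $r_2>r_1$, as close to $r_1$ as we wish, such that

$$|Y|+|\nabla Y|>0\ \text{ for }r_1<|x|\le r_2,\qquad Y<0\ \text{ for }|x|=r_2.$$

On $B^*=B_{r_0r_2}$, set

$$y=r_0^4Y(\cdot/r_0),\quad u=-\Delta y+\lambda y^+,\quad u_d=-2/\lambda,\quad z_d=\alpha,\quad p=\alpha(u_d-u).$$

The adjoint equation holds there. Also $y<z_d$ and $p=-2\alpha/\lambda+O(r_0^2)$.

*Extension to $\Omega$.* Near $\partial B^*$, the functions $y$ and $p$ are smooth, $y<0$, and $\Delta p=\alpha-y$. Keeping them unchanged near $\partial B^*$, extend $y$ to a smooth negative function that equals $-\omega$ near $\partial\Omega$. Extend $p$ smoothly and radially to $\bar B_{2r_0}$ with $0<\Delta p\le2\alpha$ outside $B^*$. We still have $p=-2\alpha/\lambda+O(r_0^2)$.

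Let $G$ be the Green function of $\Omega$ with pole 0. Put $v=-c_*(G+\omega)$, where $c_*>0$ is chosen so that $v=-2\alpha/\lambda$ at one point with $|x|=3r_0/2$. For small $r_0$, the singularity of $G$ gives $v<p$ on $\partial B_{r_0}$ and $v>p$ on $\partial B_{2r_0}$.

Replace $p$ by a smooth regularized maximum of $p$ and $v$ in this annulus, and by $v$ outside it. Then $\Delta p\ge c>0$ outside $B^*$, and $p=0$ on $\partial\Omega$. Outside $B^*$ define

$$u=-\Delta y,\qquad u_d=u+p/\alpha,\qquad z_d=y+\Delta p.$$

These data are continuous on $\bar\Omega$ and constant near $\overline{B^*}$. After enlarging $q$, we have $u<q$, and $(y,u)$ is stationary. It satisfies $y<z_d$, $u_d=-1$ on $\partial\Omega$, and $\Sigma=\bar B_{r_0r_1}$. In particular, (2.8) holds.

*Perturbation.* Consider data in $C^1(\bar\Omega)\times C^3(\bar\Omega)$ that tend to these data uniformly on $\bar\Omega$, and in $C^1\times C^3$ on $\overline{B^*}$. Such data exist by mollification.

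By (2.8), their optimal controls converge to $u$ in $L^2$. By (2.1) the controls are equicontinuous, so they converge uniformly. The states converge uniformly and in $C^1_{loc}$.

Hence, eventually, the control constraint is inactive and (H) holds, with $\Sigma$ in any given neighborhood of $\bar B_{r_0r_1}$. By Lemma 2.1(b), the states eventually vanish on any given compact subset of $B_{r_0r_1}$. Lemma A.4 applies on a fixed finite family of balls whose concentric balls of $1/16$ the radius cover $\partial B_{r_0r_1}$. So (2.9) holds with $\beta=1/4$ when $\Omega_0$ is a slightly larger ball.

All data that are sufficiently close in the above norms therefore have the required properties. They form the nonempty open set $\mathcal O$. ∎
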